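# A short proof of existence and essential stability for mixed variational relation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive Yang's theorems on mixed general variational relation problems directly from Brouwer's fixed point theorem. The main result concerns problems on compact convex subsets of normed spaces, with continuous compact-valued mappings, convex constraint sets, closed relations and a KKM-type condition. It states that the solution set has an essential connected component. The original proof keeps the parameter mapping fixed and requires its values to partition the parameter space. Ours needs neither restriction. The same lemmas give generic stability in this class, and Yang's existence theorem on compact convex sets of Hausdorff topological vector spaces under open-fiber assumptions.

**MSC:** 49J53; 49J40; 47H10

**Keywords:** variational relation problems; existence; generic stability; essential connected components; discontinuous maps

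## 1 Introduction

Variational relation problems, proposed by Luc [1], give one framework for equilibrium problems and variational inequalities. Balaj and Lin [2] treated two general types, and Yang [3] combined them into a mixed problem. Yang obtained solutions from a maximal element theorem of Deguire, Tan and Yuan [4], followed by an approximation of the constraints. The work culminates in the existence of an essential component of the solution set [3, Theorem 4.2]. Its proof takes a minimal essential set, glues two perturbed problems into a third, verifies all the hypotheses for that problem, and estimates its distance by inequalities from [5, 6]. The gluing is carried out only for a special fixed parameter mapping.

We avoid gluing problems. Each problem is represented by a single-valued map, which need not be continuous, and such maps can simply be pasted together by cases. Minimal essential sets, the approximation of constraints, the verification of a glued problem and the Hausdorff distance inequalities all drop out. The resulting Theorem 4.1 holds for the whole class $\mathcal M$ defined in Section 2, with all data perturbed. It rests on three short lemmas, proved below. We also give proofs of the other theorems of [3].

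Several ingredients are classical. Lemma 2.1 is a known maximal element principle (see [4, 7, 8]), proved here by Browder's partition of unity method [9]. Lemma 2.2 is a version of the fixed point theorems for discontinuous maps (see Cromme and Diener [10]). Maximizing a distance to the graph of a relation is the device of Shafer and Sonnenschein [11], used also in [12]. The reduction to finitely many disjoint open sets goes back to Kinoshita [13], and the use of best replies to obtain essential components goes back to Jiang [14]. Our contribution is the locally uniform Lemma 2.3 and the pasting argument that it permits.

## 2 Mixed general types of variational relation problems

Throughout, $X,Y,Z$ are nonempty compact convex subsets of Hausdorff topological vector spaces. We put $K=X\times Y$ and write $w=(x,y)$. The *fibers* of a set-valued mapping $\Phi$ are the sets $\Phi^{-1}(u)=\{w:u\in\Phi(w)\}$. Openness of subsets of $K$ is always relative to $K$.

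Let $S,H:K\rightrightarrows X$, $T,G:K\rightrightarrows Y$ and $P:K\rightrightarrows Z$ have nonempty values. Let $R$ be a relation on $X\times Y\times Z$ and $Q$ a relation on $Y\times X\times Z$. Put

$$A(w)=\{u\in X: R(u,y,z)\text{ fails for every }z\in P(w)\},$$
$$B(w)=\{v\in Y: Q(v,x,z)\text{ fails for some }z\in P(w)\}.$$

Problem (**MGVR**) of [3] asks for $w\in K$ with

$$x\in S(w),\qquad H(w)\cap A(w)=\emptyset,\qquad y\in T(w),\qquad G(w)\cap B(w)=\emptyset. \tag{1}$$

The KKM-type condition is

$$x\notin\operatorname{co}A(w)\quad\text{and}\quad y\notin\operatorname{co}B(w)\qquad\text{for all }w\in K. \tag{2}$$

**Remark 2.1** The first half of (2) says that whenever $x\in\operatorname{co}\{u_1,\dots,u_n\}$, the relation $R(u_i,y,z)$ holds for some $i$ and some $z\in P(w)$. This is hypothesis (v) of [3, Theorems 2.1 and 2.2]. In the same way, the second half is hypothesis (vi).

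The only fixed point result we assume is Brouwer's: a continuous self-map of a nonempty finite-dimensional compact convex set has a fixed point.

**Lemma 2.1** *Let $L=X_1\times\dots\times X_m$ be a product of nonempty compact convex subsets of Hausdorff topological vector spaces, and let $\Phi_i:L\rightrightarrows X_i$ have open fibers. If at each $w\in L$ some $\Phi_i(w)$ is nonempty, then $w_i\in\operatorname{co}\Phi_i(w)$ for some $w$ and some $i$.*

*Proof* The fibers cover $L$. Choose nonempty finite sets $E_i\subset X_i$ such that the fibers $\Phi_i^{-1}(u)$, for $1\le i\le m$ and $u\in E_i$, still cover $L$. Let $(\alpha_{i,u})$ be a continuous partition of unity subordinate to this cover, and put

$$g_i(w)=w_i+\sum_{u\in E_i}\alpha_{i,u}(w)(u-w_i).$$

This is a convex combination of $w_i$ and points of $E_i$. Hence $(g_1,\dots,g_m)$ maps the polytope $\prod_i\operatorname{co}E_i$ continuously into itself, and has a fixed point $w$. For some $i$, the number $\sigma=\sum_u\alpha_{i,u}(w)$ is positive. Then $w_i=\sigma^{-1}\sum_u\alpha_{i,u}(w)u\in\operatorname{co}\Phi_i(w)$. □

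**Theorem 2.1** ([3, Theorem 2.1]) *Problem* (**MGVR**) *is solvable if* (2) *holds and*

(i) *the sets $\{w:x\in S(w)\}$ and $\{w:y\in T(w)\}$ are closed;*

(ii) *$P$ is continuous and compact-valued;*

(iii) *$H,G$ have open fibers, and $\operatorname{co}H(w)\subset S(w)$, $\operatorname{co}G(w)\subset T(w)$ for all $w$;*

(iv) *$R$ is closed when its $X$-variable is fixed, and $Q$ is closed when its $Y$-variable is fixed.*

*Proof* If $u\in A(w)$, then $R(u,\cdot,\cdot)$ fails on a product of neighborhoods of $y$ and of the compact set $P(w)$. So $A^{-1}(u)$ is open by upper semicontinuity of $P$. If $v\in B(w)$, then $Q(v,\cdot,\cdot)$ fails on a product of neighborhoods of $x$ and of some $z\in P(w)$. So $B^{-1}(v)$ is open by lower semicontinuity. As in [3], consider

$$\Phi_1(w)=\{u\in H(w):x\notin S(w)\text{ or }u\in A(w)\},$$
$$\Phi_2(w)=\{v\in G(w):y\notin T(w)\text{ or }v\in B(w)\}.$$

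These have open fibers. We have $x\notin\operatorname{co}\Phi_1(w)$, by (2) if $x\in S(w)$ and by (iii) otherwise. Likewise $y\notin\operatorname{co}\Phi_2(w)$. By Lemma 2.1, both sets are empty at some $w$. Since $H(w)$ and $G(w)$ are nonempty, this gives (1). □

From now on the spaces are normed, products carry the sum norm, and $H=S$, $G=T$. We say that a map $f:K\to K$ *expels* a set $U\subset K$ if

$$U\cap\operatorname{co}f(U)=\emptyset.$$

**Lemma 2.2** *For any map $f:K\to K$, continuous or not, the open sets expelled by $f$ do not cover $K$.*

*Proof* Suppose they do. By the Lebesgue number lemma, there is $r>0$ such that $f$ expels every open ball $N_r(w)$ of $K$. The mapping $\Phi(w)=f(N_r(w))$ has nonempty values and open fibers $\Phi^{-1}(u)=\bigcup_{f(w')=u}N_r(w')$. Lemma 2.1 with $m=1$ gives a point $w\in\operatorname{co}f(N_r(w))$, a contradiction. □

As in [3], let $\mathcal M$ be the set of problems $q=(S,T,P,R,Q)$ such that

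(a) $S,T,P$ are continuous with nonempty compact values, and the values of $S,T$ are convex;

(b) the graphs $\operatorname{Gr}R=\{(x,y,z):R(x,y,z)\}$ and $\operatorname{Gr}Q=\{(x,y,z):Q(y,x,z)\}$ are closed;

(c) condition (2) holds.

Both graphs are nonempty by (c). A subscript $q$ marks the objects belonging to $q$, and $F(q)$ is its solution set. With $h$ denoting Hausdorff distance, the metric on $\mathcal M$ is

$$\begin{aligned}\rho(p,q)={}&\sup_w h(S_p(w),S_q(w))+\sup_w h(T_p(w),T_q(w))+\sup_w h(P_p(w),P_q(w))\\&+h(\operatorname{Gr}R_p,\operatorname{Gr}R_q)+h(\operatorname{Gr}Q_p,\operatorname{Gr}Q_q).\end{aligned}$$

We use two standard facts about mappings with nonempty compact values in a metric space [15, Chapter 17]. Continuity is equivalent to $h$-continuity. The maximum and minimum of a jointly continuous function over the values of a continuous mapping are continuous.

Since $\rho$-convergence is uniform, $S_q(w),T_q(w),P_q(w)$ are continuous in $(q,w)$. Therefore the nonnegative functions

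$$a_q(w,u)=\min_{z\in P_q(w)}d\big((u,y,z),\operatorname{Gr}R_q\big),\qquad b_q(w,v)=\max_{z\in P_q(w)}d\big((x,v,z),\operatorname{Gr}Q_q\big)$$

are jointly continuous in all their arguments, including $q$. By (b),

$$A_q(w)=\{u:a_q(w,u)>0\},\qquad B_q(w)=\{v:b_q(w,v)>0\}.$$

Choose a maximizer $s_q(w)$ of $a_q(w,\cdot)$ on $S_q(w)$ and a maximizer $t_q(w)$ of $b_q(w,\cdot)$ on $T_q(w)$. Put

$$f_q(w)=\big(s_q(w),t_q(w)\big).$$

If $w\in F(q)$, the two functions vanish on these sets, and we choose $f_q(w)=w$. All other choices are arbitrary.

**Lemma 2.3** *Let $q\in\mathcal M$ and $w_0\in K\setminus F(q)$. There are an open neighborhood $U$ of $w_0$ and $\delta>0$ such that*

$$U\cap\operatorname{co}\{f_p(w'):w'\in U,\ p\in\mathcal M,\ \rho(p,q)<\delta\}=\emptyset. \tag{3}$$

*In particular, $f_q$ expels $U$.*

*Proof* One of the conditions in (1) fails at $w_0=(x_0,y_0)$. We treat the first two. The other two are identical, with $y,T,B,b,t$ in place of $x,S,A,a,s$. It suffices to choose $U$ and $\delta$ so that, for every $w=(x,y)\in U$, the point $x$ lies outside the convex hull of the points $s_p(w')$ occurring in (3).

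Suppose $x_0\notin S_q(w_0)$. For small $\varepsilon>0$, the closed convex set $C=\{u\in X:d(u,S_q(w_0))\le\varepsilon\}$ omits $x_0$. For small $U$ and $\delta$, we have $s_p(w')\in S_p(w')\subset C$, while $x\notin C$ for all $w\in U$.

Suppose $S_q(w_0)\cap A_q(w_0)\ne\emptyset$. As $p\to q$ and $w,w'\to w_0$, continuity of maxima gives

$$a_p(w',s_p(w'))=\max_{u\in S_p(w')}a_p(w',u)\longrightarrow\max_{u\in S_q(w_0)}a_q(w_0,u)>0,$$
$$\max_{u\in X}|a_q(w,u)-a_p(w',u)|\longrightarrow0.$$

So for small $U$ and $\delta$, we have $a_q(w,s_p(w'))>0$ whenever $w,w'\in U$ and $\rho(p,q)<\delta$. Thus, for each $w\in U$, all the points $s_p(w')$ lie in $A_q(w)$. By (2), their convex hull omits $x$. □

**Theorem 2.2** ([3, Theorem 2.2]) *Every $q\in\mathcal M$ has a solution.*

*Proof* Otherwise Lemma 2.3 covers $K$ by open sets expelled by $f_q$, contrary to Lemma 2.2. □

## 3 Generic stability analysis

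The following definition restates the stability notions of [3].

**Definition 3.1** Fix $q\in\mathcal M$. An open set $O\subset K$ is *avoidable* if there are problems $p\in\mathcal M$ arbitrarily close to $q$ with $F(p)\cap O=\emptyset$. A nonempty closed subset of $F(q)$ is *essential* if it lies in no avoidable open set. The problem $q$ is *essential* if every one-point subset of $F(q)$ is essential.

**Remark 3.1** Open subsets of avoidable sets are avoidable. Of the theorems in this section, the main theorem uses only the compactness of $F(q)$ in Theorem 3.2.

**Theorem 3.1** ([3, Theorem 3.1]) *The metric $\rho$ on $\mathcal M$ is complete.*

*Proof* The nonempty compact subsets of a compact metric space form a complete space under $h$, and convexity passes to limits. Continuity passes to uniform limits. Hence the quintuples with nonempty graphs that satisfy (a) and (b) form a complete space. The functions $a,b$ are defined and continuous on this larger space.

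The first half of (2) fails exactly when there are $w,u_1,\dots,u_n$ with $x\in\operatorname{co}\{u_1,\dots,u_n\}$ and $a_q(w,u_i)>0$ for all $i$. This is an open condition on $q$. The same applies to the second half, so $\mathcal M$ is a closed subspace. □

**Theorem 3.2** ([3, Theorem 3.2]) *The solution mapping $F$ on $\mathcal M$ has nonempty compact values and is upper semicontinuous.*

*Proof* Let $w_0\notin F(q)$, and take $U,\delta$ from Lemma 2.3. Since $f_p$ fixes every point of $F(p)$, (3) gives $F(p)\cap U=\emptyset$ for $\rho(p,q)<\delta$. Thus $F$ has a closed graph. Compactness of $K$ and Theorem 2.2 finish the proof. □

**Theorem 3.3** ([3, Theorem 3.3]) (i) *The essential problems include a dense $G_\delta$ subset of $\mathcal M$.* (ii) *For each $q\in\mathcal M$, the family of essential subsets of $F(q)$ has a minimal member.*

*Proof* (i) We use Fort's argument [16]. Let $D_1,D_2,\dots$ be the closed balls of $K$ with positive rational radii and centers in a countable dense set. Each set $\mathcal E_j=\{q:F(q)\cap D_j\ne\emptyset\}$ is closed, so its boundary is closed and nowhere dense. By Baire's theorem, the problems outside all these boundaries form a dense $G_\delta$ set.

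Let $q$ be such a problem, and let $O$ be an open neighborhood of $w\in F(q)$. Choose $j$ with $w\in D_j\subset O$. Then $q$ is interior to $\mathcal E_j$, so $O$ is not avoidable.

(ii) By Theorem 3.2, $F(q)$ is essential. By compactness, the intersection of a chain of essential sets is nonempty, and every open set containing it contains a member of the chain. So the intersection is essential, and Zorn's lemma applies. □

## 4 Existence of essential connected components

We need one fact from general topology. In a compact Hausdorff space, each connected component is the intersection of the clopen sets containing it [17, Theorem 6.1.23]. By compactness, every open neighborhood of the component contains one of these clopen sets.

**Theorem 4.1** (Main theorem) *For every $q\in\mathcal M$, some connected component of $F(q)$ is essential.*

*Proof* Suppose that every component lies in an avoidable open set. By the fact above, the compact set $F(q)$ is a finite union of relatively clopen sets, each contained in an avoidable set. Subtracting from each its predecessors makes them disjoint. Being compact, they then have disjoint open neighborhoods. Hence

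$$F(q)\subset W_1\cup\dots\cup W_k$$

for some pairwise disjoint avoidable open sets $W_i$.

The compact set $K_0=K\setminus\bigcup_iW_i$ misses $F(q)$. By Lemma 2.3, it is covered by finitely many open sets $U_j$ that satisfy (3) with a common $\delta>0$. Choose $q_i\in\mathcal M$ with $\rho(q_i,q)<\delta$ and $F(q_i)\cap W_i=\emptyset$. Define

$$f(w)=\begin{cases}f_{q_i}(w)&\text{if }w\in W_i,\\ f_q(w)&\text{if }w\in K_0.\end{cases}$$

By (3), $f$ expels every $U_j$. A point of $W_i$ does not solve $q_i$, so by Lemma 2.3 it has an open neighborhood $U$ expelled by $f_{q_i}$. Then $f$ expels $U\cap W_i$. Thus the open sets expelled by $f$ cover $K$, contrary to Lemma 2.2. □

**Remark 4.1** Theorem 4.2 of [3] concerns the subclass $\mathcal M_0\subset\mathcal M$ in which $P$ is a fixed mapping $P_0$ whose values at distinct points are disjoint and together cover $Z$. A set that is essential under perturbations in $\mathcal M$ remains essential under perturbations in any subclass containing $q$. So Theorem 4.1 contains that result, whether its perturbations are taken in $\mathcal M_0$ or in $\mathcal M$.

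Yang's route passes through an intermediate statement, [3, Theorem 4.1], which we did not need. For completeness we prove it by a condensed form of Yang's construction, with the estimates of [5, 6] made directly. As in Yang's proof, perturbations are now taken in $\mathcal M_0$.

**Proposition 4.1** *Let $q\in\mathcal M_0$, and replace $\mathcal M$ by $\mathcal M_0$ in Definition 3.1. Then the minimal essential subsets of $F(q)$ are connected.*

*Proof* A disconnected minimal essential set splits into two disjoint nonempty compact sets, neither of them essential. It therefore lies in $W_1\cup W_2$, where the $W_i$ are avoidable and have disjoint closures. It suffices to show that $W_1\cup W_2$ is avoidable.

Write $P_0=\pi^{-1}$. The map $\pi:Z\to K$ has a closed graph, so it is continuous. Take a continuous $\lambda:K\to[0,1]$ equal to $1$ on $W_1$ and to $0$ on $W_2$. Put $Z_1=\{\lambda\circ\pi\ge1/3\}$ and $Z_2=\{\lambda\circ\pi\le2/3\}$. Their interiors in $Z$ cover $Z$. Hence, for all small $\varepsilon>0$, each $\varepsilon$-ball of $Z$ lies in $Z_1$ or in $Z_2$.

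Choose $q_i\in\mathcal M_0$ with $\rho(q_i,q)<\varepsilon$ and $F(q_i)\cap W_i=\emptyset$. Define $p$ by $P_p=P_0$,

$$S_p=\lambda S_{q_1}+(1-\lambda)S_{q_2},\qquad \operatorname{Gr}R_p=\bigcup_{i=1}^2\big(\operatorname{Gr}R_{q_i}\cap(X\times Y\times Z_i)\big),$$

and the same formulas for $T_p$ and $Q_p$. These operations preserve (a) and (b). Each $P_0(w)$ lies in some $Z_i$, and then $A_p(w)\subset A_{q_i}(w)$ and $B_p(w)\subset B_{q_i}(w)$. This gives (c), so $p\in\mathcal M_0$. At points of $W_i$, the problems $p$ and $q_i$ have the same $S,T,A,B$. Hence $F(p)$ misses $W_1\cup W_2$.

By convexity, $S_q=\lambda S_q+(1-\lambda)S_q$, so $h(S_p(w),S_q(w))\le\varepsilon$. Every point of $\operatorname{Gr}R_p$ is within $\varepsilon$ of $\operatorname{Gr}R_q$. Conversely, given $(x,y,z)\in\operatorname{Gr}R_q$, choose $i$ such that $Z_i$ contains the $\varepsilon$-ball about $z$. Some point of $\operatorname{Gr}R_{q_i}$ is at distance less than $\varepsilon$ from $(x,y,z)$, and that point belongs to $\operatorname{Gr}R_p$. The same estimates hold for $T$ and $Q$, so $\rho(p,q)\le4\varepsilon$. □
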